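# Weisfeiler and Leman Go Frugal: Optimal Palettes for Equivariant Pre-Colorings

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant pre-coloring lets the Weisfeiler-Leman test (1-WL) separate vertices that it would otherwise confuse. The combinatorial and spectral pre-colorings of Feldman et al. do so with a palette that grows with the graph. We determine how far this palette can be reduced, for every equivariant pre-coloring and every graph, up to an absolute constant factor. The only obstructions that matter are *mirrors*, the equitable partitions obtained by merging color classes in pairs. On asymmetric graphs, a constant palette can therefore replace the entire WL hierarchy. In contrast, we construct $n$-vertex graphs on which both pre-colorings need $n/2-2$ colors, which is the worst case up to an additive constant.

## 1 Introduction

Message Passing Graph Neural Networks (MPGNNs) are a standard tool for learning on graphs. Their power is bounded by 1-WL: vertices that receive the same stable color also receive the same embedding [1, 2].

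Feldman et al. [3] raise this bound by supplying a permutation equivariant pre-coloring. They obtain an infinite hierarchy from the diagonals of $k$-WL, and an efficient pre-coloring from the heat kernel. The spectral features have constant dimension, but neither construction has a bounded number of colors.

We ask how many colors are needed to lead 1-WL to the same partition of the vertices. Equivariance forces us to color whole classes of vertices at once. The problem thus takes place on a quotient of the graph, whose points have different sizes and are joined with arbitrary densities. We solve it for all such weighted quotients.

**Contributions.**

- We prove that a constant number of colors destroys every equitable coarsening of a given equitable partition, except those that contain a mirror.
- We deduce lower and upper bounds on the palette that match up to a constant factor on every graph.
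- We show that the worst-case palette is $n/2+O(1)$ for both the combinatorial and the spectral pre-colorings, and is $O(1)$ whenever they lead 1-WL to separate all vertices.

## 2 Preliminaries

**Equitable partitions.** Graphs are finite and simple. A partition of the vertices is *equitable* if any two vertices in one cell have equally many neighbors in each cell. It is *discrete* if all its cells are singletons. Started from a coloring, 1-WL reaches the coarsest equitable partition that refines it, called the *stable partition*. A coloring *breaks* a partition if it is non-constant on some cell.

**Pre-colorings.** An equivariant pre-coloring $R$ colors the vertices of every graph so that isomorphisms preserve colors. As in [3], 1-$R$WL denotes 1-WL started from $R$. We use three examples from [3]:

- the diagonal coloring $\Delta(k\text{-WL})$, which for $k\ge3$ determines the number of triangles through a vertex;
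- the spectral coloring, which includes the diagonal entry $H_\theta(v,v)$ of the heat kernel $H_\theta=e^{-\theta L}$ at each sampled time $\theta$, where $L$ is the Laplacian;
- the ideal coloring, whose classes are the orbits of the automorphism group.

**Weighted systems.** A *weighted system* is a finite set $X$ of points with masses $\mu:X\to(0,\infty)$ and a symmetric function $\rho:X\times X\to\mathbb R$. A partition $P$ of $X$ is a *lumping* if, for all $u,v$ in a common cell and every cell $C$,

$$\sum_{w\in C}\big(\rho(u,w)-\rho(v,w)\big)\mu(w)=0. \tag{1}$$

An equitable partition $O$ of a graph defines a weighted system, its *quotient*. The points are the cells of $O$, the mass $\mu(W)$ is $|W|$, and $\rho(U,W)|W|$ is the number of neighbors in $W$ of a vertex of $U$. The lumpings of the quotient correspond exactly to the equitable partitions that $O$ refines.

**Mirrors.** A *mirror* is a non-discrete lumping whose cells have at most two points. Mirrors need not come from automorphisms. For example, in a disjoint union of cycles of different lengths, merging any two orbits gives a mirror.

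## 3 The optimal palette of a pre-coloring

Let $O$ be the stable partition of 1-$R$WL on $G$. The *palette* $p_R(G)$ is the least number of colors in a coloring of $G$ whose stable partition is $O$. The *mirror number* $\kappa_R(G)$ is the least number of colors in a coloring of the quotient that breaks all its mirrors.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Every weighted system has a coloring $x$ with at most $c$ colors such that each non-discrete lumping is either broken by $x$ or refined by a mirror. For rational data, $x$ can be found in expected polynomial time.*

Proof outline (details in Appendix A.1):

1. At each scale, we subtract a majority background from $\rho$ and obtain a sparse graph.
2. We look just below the first scale at which a lumping merges two nearby points. This yields either a mirror or a linear equation satisfied by every coloring that is constant on the cells.
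3. The equations come from one family, in which each point occurs in only polynomially many equations of a given length.
4. A multiscale application of the local lemma violates all these equations with a constant palette.

**Theorem 2.** *For every equivariant pre-coloring $R$ and every graph $G$,*

$$\kappa_R(G)\le p_R(G)\le c\,\kappa_R(G).$$

*A single equivariant pre-coloring achieves the upper bound on all graphs.*

Proof outline (details in Appendix A.2):

1. An unbroken mirror stops 1-WL before it reaches $O$.
2. We combine a coloring that breaks the mirrors with the coloring from Theorem 1.

The constant depends neither on the order and degrees of the graph nor on the sizes of the classes.

**Theorem 3.** *If the stable partition of 1-$R$WL on $G$ has $s$ non-singleton cells, then $p_R(G)\le s+c$. In particular, there is an equivariant pre-coloring with $c$ colors under which 1-WL separates all vertices of every asymmetric graph, and distinguishes that graph from every non-isomorphic graph.*

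No level $\Delta(k\text{-WL})$ of the hierarchy has this property, because asymmetric graphs have unbounded WL dimension [4, 5].

For $R=\Delta(k\text{-WL})$ with fixed $k$, the coloring with $s+c$ colors is computable in expected polynomial time. It is equivariant if we order the classes by their stable colors and use one shared random string for all inputs. We make no efficiency claim when $R$ is the ideal coloring.

Independent random colors do not give Theorem 3.

**Example 1.** Take an asymmetric graph on $\ell$ vertices. Join each vertex completely to its own copy of the Frucht graph, which is cubic and asymmetric and has 12 vertices. The result is asymmetric, since degrees identify the original vertices. A monochromatic copy is never split by 1-WL. With $q$ uniform random colors, the probability that no copy is monochromatic is $(1-q^{-11})^\ell$. Constant success probability therefore requires $q=\Omega(\ell^{1/11})$.

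## 4 A lower bound for spectral and combinatorial pre-colorings

Theorem 3 gives $p_R(G)\le n/2+c$ on all $n$-vertex graphs. Both constructions of [3] attain this bound up to an additive constant.

**Theorem 4.** *For every $n\ge12$ divisible by four, there is an $n$-vertex graph $G$ with $p_R(G)\ge n/2-2$ for each of the following pre-colorings $R$:*

- *$\Delta(k\text{-WL})$, for any $k\ge3$;*
- *any spectral coloring that samples a positive algebraic time, such as $\theta=1$.*

Proof outline (details in Appendix A.4):

1. In a double cover of a complete graph, merging any two classes of an equivariant coloring gives a mirror.
2. We choose the cover so that its vertices have at least $n/2-2$ different triangle counts.

## 5 Related works

**Small palettes.** Random node features make MPGNNs universal on graphs of bounded order [6]. Pellizzoni et al. [7] study the expressivity and sample complexity of individualization schemes. Nerem et al. [8] prove lower bounds for a fixed palette of random colors, using monochromatic regular blocks as in Example 1. On random regular graphs of growing degree and co-degree, any non-constant coloring suffices with high probability [9]. Our bounds hold for every graph and respect its symmetries.

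**Symmetry breaking.** The distinguishing number [10] is the number of colors needed to break all non-trivial automorphisms. It is often bounded by random coloring [11], and Cheng [12] computes it for graphs identified by 1-WL. The mirror number plays the corresponding role for quotients, where the relevant symmetries need not be automorphisms.

**Techniques.** Our sets $D(u,v)$ adapt Babai's distinguishing sets [13]. Subtracting a background is a weighted analogue of the edge complementation used in [14, 15] to classify the graphs identified by 1-WL. Postponing variables in the local lemma goes back to Beck [16]. Lumpings come from the theory of Markov chains [17], and the double covers in Theorem 4 come from two-graphs [18].

## 6 Discussion

Up to a constant factor, the colors that an equivariant pre-coloring needs are those that break mirrors. This number ranges from one to about $n/2$.

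Theorem 2 concerns the partition reached within each graph. A reduced palette may lose distinctions between different graphs, although it loses none for a graph whose stable partition is discrete. The results are also asymptotic, since our constant $c$ is far too large for practical use. We leave open its best value, and whether two colors suffice on all asymmetric graphs.

## A Proofs

We use three published results.

- **Littlewood–Offord inequality [19].** A linear combination of $m$ independent uniform bits with nonzero real coefficients takes any given value with probability at most $m^{-1/2}$.
- **Local lemma [20].** Let finitely many events be determined by independent variables. Suppose that weights $y(E)\in(0,1)$ satisfy $\Pr(E)\le y(E)\prod(1-y(E'))$, where $E'$ ranges over the other events sharing a variable with $E$. Then resampling finds an outcome avoiding all the events in at most $\sum y(E)/(1-y(E))$ expected steps.
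- **Lindemann–Weierstrass theorem.** The exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.

### A.1 Theorem 1 proof

A *pair* $uv$ is an unordered pair of distinct points. It is a *$P$-pair* if both points lie in one cell of $P$. Define

$$D(u,v)=\{u,v\}\cup\{w:\rho(u,w)\ne\rho(v,w)\},\qquad d(u,v)=|D(u,v)|.$$

With $d(u,u)=0$, the function $d$ is a metric. A pair $ww'$ is a *successor* of $uv$ if $w,w'\in D(u,v)$ and $D(w,w')$ meets $\{u,v\}$. Every pair is its own successor.

**Lemma 1.** *Let $P$ be a lumping, let $uv$ be a $P$-pair, and let $w\in D(u,v)$. Then some $P$-pair $ww'$ is a successor of $uv$.*

*Proof.* If $w\in\{u,v\}$, take $uv$ itself. Otherwise $f=\rho(u,\cdot)-\rho(v,\cdot)$ is nonzero at $w$. By (1), it has the opposite sign at some $w'$ in the same cell, so $w'\in D(u,v)$. Since $f(w)\ne f(w')$ and $\rho$ is symmetric, $u$ or $v$ lies in $D(w,w')$. ∎

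**One scale.** Fix an integer $t\ge256$. A point $u$ is *crowded* if at least $40t$ other points lie within distance $2t$ of it. Let $A(u)$ consist of $40t$ such points if $u$ is crowded, and of all such points otherwise. Put

$$B(u)=\bigcup_{a\in A(u)}D(u,a),\qquad\text{so that}\quad |B(u)|\le80t^2.$$

**Lemma 2.** *If $ww'$ is a successor of $uv$, and $d(u,v)\le t$ and $d(w,w')\le t$, then $B(w)$ meets $\{u,v\}$.*

*Proof.* If $w$ is not crowded, then $w'\in A(w)$ and so $D(w,w')\subseteq B(w)$.

If $w$ is crowded, choose $a\in A(w)\setminus D(u,v)$. When $w\in\{u,v\}$, we are done because $w\in D(w,a)$. Otherwise $\rho(u,w)\ne\rho(v,w)$ while $\rho(u,a)=\rho(v,a)$, so $u$ or $v$ lies in $D(w,a)$. ∎

**Lemma 3.** *There is a graph $F$ on $X$ of maximum degree at most $3t$ whose closed neighborhoods $N[\cdot]$ have the following property. If $d(u,v)\le t$, all points of $D(u,v)$ are crowded, and $N[u]\cap N[v]=\emptyset$, then*

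$$D(u,v)=N[u]\cup N[v].$$

*Proof.* For crowded $u$ and $w$, choose $a\in A(u)$ and $b\in A(w)$ independently and uniformly. Each of the events $b\in D(u,a)$ and $a\in D(w,b)$ has probability at most $1/20$. With probability at least $0.9$, therefore,

$$\rho(u,b)=\rho(a,b)=\rho(a,w).$$

The variables $\rho(u,b)$ and $\rho(a,w)$ are independent, so each takes some value with probability at least $0.9$. These two values coincide, as otherwise the variables would differ with probability at least $0.81$. Call the common value $\beta(u,w)$. It is symmetric in $u$ and $w$.

Join distinct crowded points $u,w$ in $F$ when $\rho(u,w)\ne\beta(u,w)$. Each neighbor of $u$ lies in $D(u,a)$ for at least nine tenths of the points $a\in A(u)$. Hence $u$ has at most $2t/0.9\le3t$ neighbors.

Now let $u,v$ be as in the statement, and let $w$ be crowded. We have $\rho(u,b)=\rho(v,b)$ for all but a fraction $1/40$ of the points $b\in A(w)$, so $\beta(u,w)=\beta(v,w)$. Thus a crowded point $w\notin\{u,v\}$ lies in $D(u,v)$ if it is adjacent to exactly one of $u,v$, and does not if it is adjacent to neither. Points that are not crowded belong to neither side of the claimed equality. ∎

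**Regions.** Consider the walk on $F$ that follows each incident edge with probability $1/(3t)$ and otherwise stays put. Let $T_0(u)=\{u\}$. Form $T_{i+1}(u)$ by adding to $T_i(u)$ every point $w$ for which the following event has probability at least $1/(6t^2)$: the walk from $u$ first leaves $T_i(u)$ at $w$, and does so within $6t^3$ steps.

The *region* of $u$ is $S(u)=\bigcup_iT_i(u)$. It is connected in $F$.

**Lemma 4.**

1. *Each set $N[S(u)]$ has at most $t^7$ points, and each point lies in $N[S(u)]$ for at most $t^7$ choices of $u$.*
2. *If $|S(u)|\le t$, then $S(u)$ is a component of $F$.*

*Proof.* (1) Let $M$ be the transition matrix. The matrix $\sum_{j=0}^{6t^3}M^j$ is symmetric and nonnegative, with row sums $6t^3+1$. Its $(u,w)$ entry is at least $1/(6t^2)$ whenever $w\in S(u)$. Each row and each column has at most $42t^5$ such entries. Passing to closed neighborhoods multiplies both counts by at most $3t+1$, and $42t^5(3t+1)\le t^7$.

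(2) Suppose that $|S(u)|\le t$ and that $S(u)$ is not a component. Let $g(a)$ be the expected time to leave $S(u)$ from $a$, with $g=0$ outside $S(u)$. For $a\in S(u)$,

$$\sum_{w\text{ adjacent to }a}\big(g(a)-g(w)\big)=3t.$$

Given an edge $aw$ with $g(a)>g(w)$, sum this identity over the set $\{a':g(a')\ge g(a)\}\subseteq S(u)$. Internal edges cancel, and every leaving edge contributes a positive term. Hence $g(a)-g(w)\le3t^2$.

A path of at most $t$ edges leads from $u$ out of $S(u)$, so $g(u)\le3t^3$. By Markov's inequality, the walk leaves within $6t^3$ steps with probability at least $1/2$. There are at most $3t^2$ exit points, so one of them would have been added to $S(u)$. This is a contradiction. ∎

**Close pairs.** Call a pair $uv$ *close at scale $t$* if at least one of the following holds:

- (a) $d(u,v)\le t$ and at least one of $u,v$ is not crowded;
- (b) $u,v\in N[S(a)]$ for some point $a$.

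If $u$ belongs to a pair of type (a), then all points within distance $t$ of $u$ lie within distance $2t$ of one point that is not crowded. So $u$ belongs to at most $40t$ such pairs. By Lemma 4, each point belongs to at most $40t+t^{14}\le t^{15}$ close pairs. When $t\ge|X|$, all pairs are close.

A $P$-pair is *narrow* if all $P$-pairs among its successors, itself included, have distance at most $t$.

**Lemma 5.** *Let $P$ be a lumping such that no $P$-pair is close at scale $t$, and let $uv$ be a $P$-pair. Suppose that every $P$-pair $ab$ with $a\in S(u)$ and $b\in S(v)$ is narrow. Then $S(u)$ and $S(v)$ are disjoint, and there is a bijection $\phi:S(u)\to S(v)$ that keeps each point in its cell. If also $|S(u)|\le t$, then a mirror refines $P$.*

*Proof.* By (b), each cell meets each set $N[S(a)]$ at most once.

Let $ab$ be a narrow $P$-pair. By Lemma 1, every point of $D(a,b)$ belongs to a $P$-pair of distance at most $t$, so it is crowded by (a). Also $N[a]\cap N[b]=\emptyset$, since a common point $w$ would give $a,b\in N[S(w)]$. Lemma 3 now gives

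$$D(a,b)=N[a]\cup N[b]. \tag{2}$$

By Lemma 1, each point of this set shares its cell with another point of the set. The two cannot both lie in $N[a]$, or both in $N[b]$. So lying in the same cell defines a bijection $N[a]\to N[b]$, and it sends $a$ to $b$.

We show by induction that lying in the same cell defines a bijection $\phi:T_i(u)\to T_i(v)$ without fixed points. This holds for $i=0$. Given the claim for $i$, apply the preceding argument to all the pairs $a\phi(a)$. The sets $N[T_i(u)]$ and $N[T_i(v)]$ then meet the same cells, once each, so $\phi$ extends to a bijection between them.

The extension maps $N[a]$ onto the disjoint set $N[\phi(a)]$ for every $a\in T_i(u)$. It therefore has no fixed points and preserves all transition probabilities from points of $T_i(u)$. Consequently it maps $T_{i+1}(u)$ onto $T_{i+1}(v)$, which completes the induction.

We obtain a bijection $\phi:S(u)\to S(v)$. A point common to the two regions would be fixed by $\phi$, so they are disjoint.

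Finally, suppose that $|S(u)|\le t$. By Lemma 4, both regions are components of $F$. By (2), every set $D(a,\phi(a))$ then lies in $S(u)\cup S(v)$. Each cell of $P$ meets this union in one pair $\{w,\phi(w)\}$ or not at all. Thus (1) remains true for the partition consisting of these pairs and singletons, which is the required mirror. ∎

**All scales.** Put $t_0=256$ and $t_{i+1}=t_i^2$. A subscript $i$ on $B$ or $S$ refers to scale $t_i$. For $z\in\mathbb R^X$, write $|z|$ for the size of its support. Call a finite family of vectors *$K$-sparse* if all its members have $|z|\ge2$ and, for every $\sigma\ge2$, each point lies in the supports of at most $\sigma^K$ members with $|z|\le\sigma$.

**Lemma 6.** *Every weighted system has a $218$-sparse family $\mathcal Z$ with the following property. If a non-discrete lumping is refined by no mirror, then some $z\in\mathcal Z$ sums to zero on each of its cells.*

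*Proof. Step 1: families of pairs.* For $j\ge1$, let $\Sigma_j$ consist of the pairs $ab$ with $a\in S_{j-1}(u)$ and $b\in S_{j-1}(v)$ for some pair $uv$ that is close at scale $t_j$. Each point lies in at most $t_{j-1}^{14}t_j^{15}=t_j^{22}$ of these pairs.

Let $Q_0=\emptyset$. Let $Q_i$ consist of the pairs of distance at most $t_i$ that lie in $\Sigma_1\cup\dots\cup\Sigma_i$ or are successors of a pair in $Q_{i-1}$. Note that $Q_{i-1}\subseteq Q_i$.

Let $q_i$ be the largest number of pairs of $Q_i$ containing one point. If $ww'\in Q_i$ is a successor of $ab\in Q_{i-1}$, then $B_i(w)$ meets $\{a,b\}$ by Lemma 2, and $w'\in D(a,b)$. Hence

$$q_i\le2t_i^{22}+80t_i^2\,q_{i-1}\,t_{i-1}.$$

By induction, $q_i\le t_i^{24}$.

*Step 2: the vectors.* Let $\mathcal Z$ consist of the following vectors, with an arbitrary order chosen for each pair.

- **Type I, level $0$.** Take $e_u-e_v$ for each pair $uv$ that is close at scale $t_0$.
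- **Type II, level $i\ge1$.** Take $\mathbf 1_{S_{i-1}(u)}-\mathbf 1_{S_{i-1}(v)}$ for each pair $uv$ that is close at scale $t_i$ and whose two regions are disjoint and have more than $t_{i-1}$ points each.
- **Type III, level $i\ge1$.** Consider each $ab\in Q_i$ such that $d(a,b)>t_i^{1/4}$ and $B_i(w)$ meets $\{a,b\}$ for all $w\in D(a,b)$. Take
$$z=\big(\rho(a,\cdot)-\rho(b,\cdot)\big)\mu(\cdot)+\lambda(e_a-e_b),$$
where $\lambda\in\{0,1,2\}$ makes $z(a)$ and $z(b)$ nonzero. Its support is $D(a,b)$.

At level $i$, a point lies in at most $t_i^{15}$, $t_i^{19}$ and $80t_i^2q_i\le t_i^{27}$ supports of the three types, respectively. Every vector at level $i$ has $|z|\ge t_i^{1/8}$. The number of supports of size at most $\sigma$ through a point is therefore at most

$$\sum_{t_i\le\sigma^8}2t_i^{27}\le4\sigma^{216}\le\sigma^{218}.$$

*Step 3: finding a vector.* Let $P$ be a non-discrete lumping refined by no mirror. Choose $j$ minimal such that some $P$-pair $uv$ is close at scale $t_j$. If $j=0$, a vector of type I works.

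Otherwise no $P$-pair is close at scale $t_{j-1}$. If the narrowness hypothesis of Lemma 5 holds at that scale, then the two regions have more than $t_{j-1}$ points each, because no mirror refines $P$. The bijection $\phi$ shows that a vector of type II works.

In the remaining case, some $P$-pair $ab\in\Sigma_j$ has a successor $P$-pair $ww'$ with $d(w,w')>t_{j-1}$. We claim that for some $i$,

$$Q_i\text{ contains a }P\text{-pair of distance greater than }t_i^{1/4}. \tag{3}$$

If $d(a,b)>t_{j-1}$, use $ab$ and the least $i\ge j$ with $d(a,b)\le t_i$. Otherwise $ab\in Q_j$, and we use $ww'$ and the least $i\ge j+1$ with $d(w,w')\le t_i$.

Distances are at most $|X|$, so there is a largest $i$ satisfying (3). Let $ab$ now denote a pair witnessing it, and let $w\in D(a,b)$. Lemma 1 supplies a successor $P$-pair $ww'$.

If $d(w,w')>t_i$, then $t_{i'-1}<d(w,w')\le t_{i'}$ for some $i'>i$. This puts $ww'$ in $Q_{i'}$ and contradicts maximality. So $d(w,w')\le t_i$, and $B_i(w)$ meets $\{a,b\}$ by Lemma 2. Hence $ab$ defines a vector of type III, which sums to zero on each cell by (1). ∎

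**Lemma 7.** *For every positive integer $K$ there is a number $b$ such that every $K$-sparse family $\mathcal Z$ admits a map $x:X\to\{0,1\}^b$ with*

$$\sum_wz(w)x(w)\ne0\quad\text{in }\mathbb R^b,\qquad\text{for all }z\in\mathcal Z.$$

*Proof.* Let $h=2K+5$, and let $\tau_0$ be a power of two that is sufficiently large in terms of $K$. We split $\mathcal Z$ into four groups and give each its own block of coordinates. It suffices to make each sum nonzero in the block of its group.

The first group consists of the vectors with $|z|<\tau_0$. Use a block with more than $\tau_0^K$ possible values, and color the points in order. A vector forbids at most one value at the last point of its support, so a greedy choice succeeds.

Every other vector has $\tau\le|z|<\tau^2$ for exactly one scale $\tau=\tau_0^{2^j}$. Group these vectors by $j$ modulo 3. Consecutive scales within a group are then $\tau$ and $\tau^8$. Fix one group, give it $8h$ coordinates, and process its scales in increasing order.

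At the start of scale $\tau$, let $W$ be the set of uncolored points, and let $m_z=|W\cap\operatorname{supp}z|$. We maintain two conditions:

- vectors of earlier scales have a nonzero sum for every coloring of $W$;
- all other vectors of the group satisfy $m_z\ge|z|/\sqrt\tau$.

Both hold initially, when $W=X$. Independently, give each point of $W$ a uniform value and mark it *postponed* with probability $p=\tau^{-3}$.

*Vectors of the current scale.* Let $E_z$ be the event that at least $h$ points of the support are postponed, or that some reassignment of the postponed points makes the sum zero. The first possibility has probability at most $(\tau^2p)^h=\tau^{-h}$.

Condition on a postponed set with fewer than $h$ points in the support. At least $\sqrt\tau-h$ random terms remain. For the sum to vanish, their total must take one of at most $2^h$ values in each of the $8h$ independent coordinates. By the Littlewood–Offord inequality,

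$$\Pr(E_z)\le\tau^{-h}+\big(2^h(\sqrt\tau-h)^{-1/2}\big)^{8h}\le2\tau^{-h}.$$

Set $y(E_z)=4\tau^{-h}$.

*Vectors of later scales.* Let $E_z$ be the event that fewer than $pm_z/2$ points of the support are postponed. By Chernoff's bound, $\Pr(E_z)\le e^{-pm_z/8}$. Set $y(E_z)=e^{-pm_z/16}$. Since $|z|\ge\tau^8$, we have $pm_z\ge|z|\tau^{-7/2}\ge\sqrt{|z|}$.

*The local lemma.* The events depending on any one point have total weight at most

$$4\tau^{2K-h}+\sum_{\sigma\ge\tau^8}\sigma^Ke^{-\sqrt\sigma/16}\le5\tau^{-5}.$$

The product of $1-y(E')$ over the neighbors of $E_z$ is thus at least $\exp(-10\tau^{-5}m_z)$. For current vectors, this is at least $1/2$, because $m_z<\tau^2$. For later vectors, it is at least $e^{-pm_z/16}$. So some outcome avoids all the events.

Keep the values of the points that are not postponed, and let the postponed points form the new set $W$. The first condition now holds for the current vectors too. Each later vector retains at least $|z|\tau^{-7/2}/2\ge|z|/\sqrt{\tau^8}$ uncolored points, which is the second condition. After the last scale, color $W$ arbitrarily. ∎

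**Conclusion.** Apply Lemma 7 to the family from Lemma 6, and put $c=2^b$. If $x$ is constant on the cells of a partition and $z$ sums to zero on each cell, then $\sum_wz(w)x(w)=0$. Hence $x$ breaks every non-discrete lumping that is refined by no mirror.

Only levels with $t_i\le|X|^8$ contribute vectors, and their definitions can be evaluated in polynomial time. Each event in Lemma 7 can be checked in polynomial time, because $h$ is constant. The resampling bound then gives expected polynomial time. ∎

### A.2 Theorem 2 proof

A coloring with stable partition $O$ is constant on the cells of $O$, so it colors the quotient. An unbroken mirror would give an equitable partition that refines this coloring and is strictly coarser than $O$. This is impossible, so $\kappa_R(G)\le p_R(G)$.

Conversely, let $y$ break all mirrors with $\kappa_R(G)$ colors, and take $x$ from Theorem 1. Give each vertex the value of $(x,y)$ on its cell. Since $O$ is equitable and refines this coloring, the resulting stable partition corresponds to a lumping. Neither $x$ nor $y$ breaks it. If it were non-discrete, some mirror would refine it, and $y$ would not break that mirror. So the stable partition is $O$.

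For equivariance, label the points of the quotient by their stable 1-$R$WL colors. Isomorphic graphs have the same labeled quotient. Fixing one choice of $(x,y)$ for each labeled quotient defines an equivariant pre-coloring. ∎

### A.3 Theorem 3 proof

Give each non-singleton cell of $O$ a private color, and color the singleton cells by $x$. If the stable partition is not $O$, then Theorem 1 yields a mirror that pairs only singleton cells.

Exchange the two vertices of every pair. Between two pairs, the graph is empty, complete bipartite or a perfect matching, and the exchange preserves each of these. Since $O$ is equitable, a paired vertex is adjacent to all or none of any unpaired cell. Its partner has the same number of neighbors there. So the exchange is an automorphism that moves a singleton cell of $O$, which contradicts the equivariance of $R$.

For the second statement, take $R$ to be the ideal coloring, so that $s=0$ on asymmetric graphs. Choose $x$ equivariantly as in Appendix A.2, and use a constant coloring on all other graphs. If a stable coloring is discrete and another graph has the same histograms in every round, then matching equal stable colors is an isomorphism. ∎

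### A.4 Theorem 4 proof

Write $n=2m=4r$, with $r\ge3$. Let $J_m$ be the graph on $\{1,\dots,m\}$ in which distinct $i,j$ are adjacent when $i+j>m$. It has $r^2$ edges and $r(r-1)$ non-edges.

The graph $G$ has a *fiber* $\{a_i,b_i\}$ for each $i\le m$. If $ij$ is an edge of $J_m$, add the edges $a_ib_j$ and $b_ia_j$. For all other $i\ne j$, add $a_ia_j$ and $b_ib_j$.

**Mirrors.** Exchanging every $a_i$ with $b_i$ is an automorphism, so the cells of $O$ are unions of fibers. Each vertex has exactly one neighbor in every other fiber. Every partition into unions of fibers is therefore equitable, and merging any two cells of $O$ gives a mirror. By Theorem 2, $p_R(G)$ is at least the number of cells of $O$.

**Triangles.** The number $T(i)$ of triangles through $a_i$ is the number of triples containing $i$ that span an even number of edges of $J_m$. Put

$$g(i)=i(i-1)+(r-i)^2.$$

This function is injective on the integers, since $g(i)-g(j)=(i-j)(2i+2j-2r-1)$.

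For $i\le r$, the neighbors of $i$ in $J_m$ are $m-i+1,\dots,m$. The odd triples through $i$ correspond to:

- the $\binom i2$ edges among its neighbors;
- the $\binom i2$ non-edges between its neighbors and non-neighbors;
- the $(r-i)^2$ edges among its non-neighbors, which form a copy of $J_{m-2i}$ on $\{i+1,\dots,m-i\}$.

Hence $T(i)=\binom{m-1}2-g(i)$. These $r$ values are distinct. They are at least $(r-1)^2$, because $g(i)\le r(r-1)$.

For $1\le h\le r-2$, the non-neighbors of $m-h$ are $1,\dots,h$. The even triples through $m-h$ correspond to:

- the $\binom h2$ non-edges among its non-neighbors;
- the $\binom{h+1}2$ edges between its neighbors and non-neighbors;
- the $(r-h)(r-h-1)$ non-edges among its neighbors, which are those of the copy of $J_{m-2h}$ on $\{h+1,\dots,m-h\}$.

Hence $T(m-h)=g(r-h)$. These $r-2$ values are distinct. They are less than $(r-1)^2$ by convexity, since $g(1)=(r-1)^2>g(r-1)$. In total, $T$ takes at least $2r-2=n/2-2$ values.

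**The pre-colorings.** For $k\ge3$, $\Delta(k\text{-WL})$ separates vertices with different triangle counts.

For the spectral coloring, suppose that $H_\theta(u,u)=H_\theta(v,v)$ at an algebraic time $\theta>0$. The eigenvalues of $L$ and the entries of its spectral projections are algebraic. By the Lindemann–Weierstrass theorem, each projection has equal diagonal entries at $u$ and $v$, so $(L^3)_{uu}=(L^3)_{vv}$. As $G$ is regular, $u$ and $v$ lie in equally many triangles.

In both cases, $O$ has at least $n/2-2$ cells. ∎
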